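# Easy Examples Are Necessary: Cryptographic Hardness of Learning $k$-fold Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-fold composition task of Wang et al. (2025) asks for the image of a point under $k$ in-context permutations of $[N]$, interleaved with $k$ hidden ones. Transformers learn it from easy-to-hard data, while statistical query learners fail on hard data alone. This leaves open whether some other efficient algorithm can dispense with the easy examples. We answer the question for every fixed $N$, under cryptographic assumptions. For $N\le 3$, Gaussian elimination learns from hard examples. For $N\ge4$, the labels are pseudorandom, even though the inputs are uniform and the labels are noiseless. This holds for every adaptive curriculum whose examples have at least $k^\varepsilon$ hops. The result for $N\geq5$ assumes near-optimal security of module-LWE encryption under key-dependent messages. The result for $N=4$ assumes only polynomial hardness of low-noise LPN.

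## 1 Introduction

Models trained for multi-step reasoning often need short problems in their training data before they make progress on long ones. It matters whether this is a weakness of current optimizers or a property of the data. In the first case a better algorithm could remove the need for a curriculum, and in the second none can.

Wang et al. [19] study this question through the *$k$-fold composition* task. They prove that gradient descent on a transformer of depth $O(\log k)$ learns it in polynomial time from examples with $1,2,4,\dots,k$ hops. Their evidence that the easy examples are needed is a statistical query (SQ) lower bound.

Such a bound does not settle the matter. It does not cover algebraic algorithms, and it does not cover small-batch SGD, which can simulate any efficient learner on a suitable network [1]. The distinction is real for this task. At $N=3$ the class contains exponentially many nearly orthogonal functions, by Lemma 1 of [19], and yet Gaussian elimination learns it.

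The usual cryptographic reductions do not apply either. Barrington's theorem [5] embeds a computation in a product of *chosen* permutations. Here every input permutation is uniform and is used once. The labels also carry no noise in which a reduction could hide its errors.

**Our contributions.**

1. **Hardness for every $N\ge5$.** Theorem 1 shows that the task is a weak pseudorandom function under a lattice assumption. The proof hides a decryption program in random-looking contexts, where even someone who knows the hidden permutations cannot detect it.
2. **The threshold in $N$.** Theorem 2 proves the same for $N=4$ from learning parity with noise (LPN). Proposition 1 shows that $N\le3$ is easy.
3. **All curricula without short examples.** Both theorems let the learner choose any hop counts of at least $k^\varepsilon$. Deleting the first $\varepsilon$ fraction of the stages from the curriculum of [19] therefore defeats every polynomial-time learner.

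### 1.1 Related Work: Hardness of Learning

Giapitzakis et al. [13] prove SQ lower bounds for semiautomata on uniform words. Barzilai and Shamir [6] analyze vanilla SGD directly for multi-index models. Daniely and Vardi [10] prove cryptographic hardness for automata on uniform strings, using an automaton whose transitions the reduction designs. To our knowledge, no reduction was known when the transitions are themselves fresh uniform permutations.

### 1.2 Related Work: Pseudorandomness

Pseudorandom functions of logarithmic depth follow from LWE or LPN [11]. Boneh et al. [8] consider candidates based on group products and on mixing the moduli 2 and 3. Gowers and Viola [14] prove communication lower bounds for interleaved products.

We use Barrington's theorem, Kilian's randomization of programs [16], and the encryption of affine functions of an LPN key from [3]. Subquadratic width-five programs go back to Cai and Lipton [9], and we prove the case we need. Our stopping rule is in the spirit of Lovász and Winkler [18].

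## 2 Preliminaries

**Notation.** The alphabet size $N$ is fixed and $k\to\infty$. *Efficient* means computable by randomized circuits of size $\mathrm{poly}(k)$, and *negligible* means $k^{-\omega(1)}$. For two oracles, $\mathcal O\approx\mathcal O'$ means that efficient adaptive algorithms distinguish them with negligible advantage. Samplers may make negligible statistical errors.

### 2.1 The $k$-fold Composition Task

For a hidden key $\pi\in(S_N)^k$ and a context $\sigma\in(S_N)^k$, let
$$\mathrm{hop}_i^r(\sigma)=\sigma_{i+r-1}\pi_{i+r-1}\cdots\sigma_i\pi_i ,$$
with indices modulo $k$. The target of [19] is $f_\pi(\sigma,x)=\mathrm{hop}_1^k(\sigma)(x)$. Their cyclic task and their curricula use other values of $(i,r)$.

**Definition 1.** Fix $\varepsilon\in(0,1]$. On a query $(i,r)$ with $k^\varepsilon\le r\le k$, the oracle $\mathsf{Real}_\pi$ draws fresh uniform $\sigma$ and $x\in[N]$ and returns $(\sigma,x,\mathrm{hop}_i^r(\sigma)(x))$. The oracle $\mathsf{Null}$ returns an independent uniform label instead. The task is *pseudorandom* if $\mathsf{Real}_\pi\approx\mathsf{Null}$ for uniform $\pi$ and every constant $\varepsilon$.

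### 2.2 Assumptions

Let $\ell$ be a power of two, let $q\equiv1\pmod{2\ell}$ be prime, and let $\mathcal R=\mathbb Z_q[X]/(X^\ell+1)$. Module-LWE [17] of rank $d$ has dimension $n=\ell d$ and a uniform key $s\in\mathcal R^d$. The case $\ell=1$ is plain LWE. A message $\mu\in\mathcal R$ is encrypted as
$$(a,\ \langle a,s\rangle+e+\mu),\qquad a\in\mathcal R^d\text{ uniform}.$$
The coefficients of $e$ are independent with law $\chi$, the discrete Gaussian of width $n^c$ truncated to $[-B,B]$, where $B=n^{c+1}$.

The *key-dependent message (KDM) oracle* [7] takes a circuit $f$ and returns a fresh encryption of $f(s)$.

**Assumption 1.** For some constant $c\geq 1$ and every constant $\epsilon'>0$, the following holds for all large $n$ and all such parameters with $B^2\le q\le2^{\sqrt n}$. With $\Lambda=n^{1-\epsilon'}/\log q$, no circuit of size $2^\Lambda$ distinguishes the KDM oracle from an oracle returning uniform pairs with advantage $2^{-\Lambda}$.

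The exponent says that known lattice reduction algorithms are essentially optimal. Key-dependent security is the kind of assumption behind fully homomorphic encryption [12], where, given circuit privacy, safely encrypting the key extends to efficient functions of the key [4]. We assume it directly. It is not known to follow from plain LWE.

**Assumption 2.** For some constant $\alpha\in(0,1)$ and both $p\in\{2,3\}$, polynomially many samples $(a,\langle a,s\rangle+e)$ are indistinguishable from uniform by circuits of size $\mathrm{poly}(n)$. Here $s$ and each $a$ are uniform in $\mathbb F_p^n$. The noise $e$ is a uniform nonzero element with probability $n^{-\alpha}$, and is zero otherwise.

This is low-noise LPN. Alekhnovich's cryptosystem [2] uses $\alpha=1/2$, and any positive $\alpha$ suffices for us.

## 3 Lower Bound for Five or More Elements

### 3.1 Main Theorem

**Theorem 1.** *Under Assumption 1, the $k$-fold composition task is pseudorandom for every fixed $N\ge5$.*

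**Corollary 1.** *Suppose the task is pseudorandom and $\pi$ is uniform. Then every efficient learner trained on examples with at least $k^\varepsilon$ hops predicts $f_\pi$ on a fresh input with probability at most $1/N+k^{-\omega(1)}$.*

*Proof.* Run the learner, request one more example, and test its prediction. Under $\mathsf{Null}$ the test passes with probability exactly $1/N$. ∎

The corollary covers any polynomial-size network and any polynomial-time optimizer, with any batch size or initialization.

**Remark 1.** For $\pi$ uniform in $(A_N)^k$, the proof shows that the entire permutation $\mathrm{hop}_i^r(\sigma)$ is pseudorandom apart from its sign. Labeling all $N$ starting points of a context does not help.

### 3.2 Proof Sketch

After a change of variables, the context is a sequence of random tables with entries in $A_N$. The key selects one row of each table, and the label is the product of the selected entries. We mark two rows in each table and let one bit of an LWE key $s$ choose between them. A block of tables is then a random branching program evaluated at $s$.

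**Stage 1: Hiding a program.** We alter the marked entries so that a $k^{-o(1)}$ fraction of the blocks run a program of our choice. Module-LWE shows that the change is undetectable without the addresses of the unselected marked rows. The useful feature is that a ring noise element vanishes with probability $n^{-O(\ell)}$, while its vanishing fixes $\ell\log q$ bits. Applying this gain recursively hides programs of length about $(\log k)^{1.9}$.

**Stage 2: A short decryption program.** The key $s$ must have more than $\log k$ bits, so the program must be subquadratic. We use a one-sided test that never fires on an encryption of "idle" and occasionally fires on an encryption of "active".

**Stage 3: Choosing the label first.** A simulator picks a uniform label. Without knowing $s$, it uses the KDM oracle to activate hidden programs until the product equals that label. A stopping rule makes the result statistically close to independent activation. When the ciphertexts are replaced by uniform pairs, the context becomes independent of the label.

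The complete proof is in Appendices A and B.

## 4 Fewer than Five Elements

The group $S_4$ is solvable, so Barrington's theorem is unavailable. Its normal subgroup of order four instead gives direct access to LPN.

**Theorem 2.** *Under Assumption 2, the $k$-fold composition task is pseudorandom for $N=4$.*

Thus LPN alone rules out a $\mathrm{poly}(N,k)$-time learner for the class of [19]. The proof is in Appendix C. No smaller $N$ is hard.

**Proposition 1.** *For $N\le3$, the task can be learned to error $\eta$ in polynomial time from $O(k/\eta)$ examples with $k$ hops.*

*Proof.* For $N\le2$ the group is abelian and one example suffices. For $N=3$, write $\sigma_j(z)=\epsilon_jz+a_j$ over $\mathbb F_3$, and write $\pi_j$ in the same way. Then $f_\pi$ is a linear combination, with coefficients depending only on $\pi$, of the $2k+1$ features
$$x\prod_{i}\epsilon_i,\qquad \prod_{i\ge j}\epsilon_i,\qquad a_j\prod_{i>j}\epsilon_i\qquad(j\in[k]).$$
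Gaussian elimination finds a consistent combination. A union bound over the $3^{2k+1}$ combinations bounds its error. ∎

## 5 Discussion and Future Directions

**The assumption.** Theorem 1 uses key-dependent security twice, and it needs nearly the full conjectured hardness of lattice problems. A proof for $N\ge5$ from plain LWE or LPN remains open.

**The size of the gap.** Our lower bounds are superpolynomial, whereas the SQ bound of [19] is exponential. We also do not treat alphabets that grow with $k$, or locate the exact hop count at which examples stop being useful.

## Appendix A: Common Reductions

**Any key distribution suffices.** Draw uniform $\rho_j\in S_N$ once, and replace $\sigma_j$ by $\sigma_j\rho_j^{-1}$ in every example. This preserves $\mathsf{Null}$. It turns $\mathsf{Real}_\pi$ into the oracle for the uniform key $(\rho_j\pi_j)_j$.

**Independent labels suffice.** Suppose $\mathsf{Real}_\pi\approx\mathcal O$, where the labels of $\mathcal O$ are uniform and independent of everything else. Redrawing the labels in both oracles gives $\mathsf{Null}\approx\mathcal O$. Hence $\mathsf{Real}_\pi\approx\mathsf{Null}$.

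**Products of conjugates.** On a query $(i,r)$, put $g_j=\sigma_{i+r-1}\cdots\sigma_j$. This is an efficient bijective change of variables, so the $g_j$ are independent and uniform. Moreover,
$$\mathrm{hop}_i^r(\sigma)=C\,g_i,\qquad C=(g_{i+r-1}\pi_{i+r-1}g_{i+r-1}^{-1})\cdots(g_i\pi_ig_i^{-1}).$$
We may therefore take the input to be the $g_j$ together with an independent uniform point $x'=g_i(x)$. The label is $C(x')$. Positions with $\pi_j=1$ drop out.

A *run* is a group of $\lambda=\lceil\log^2k\rceil$ consecutive positions with the same $\pi_j$.

## Appendix B: Proof of Theorem 1

### B.1 Parameters, Tables and Programs

Let $G=A_N$. Define $\kappa$ by $\log_2k=\kappa^{1+\delta}$, where $\delta\le10^{-3}$ is a positive constant fixed in Lemma 2. Then $2^{O(\kappa\log^2\kappa)}=k^{o(1)}$. Assumption 1 makes the KDM oracle indistinguishable from uniform by efficient algorithms whenever
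$$n=O(\kappa^2)\qquad\text{and}\qquad n/\log q\ge\kappa^{1+2\delta}.\tag{1}$$

Fix a 3-cycle $\varrho$. A *cell* with row set $\Omega$ consists of one run for each row. The key *selects* a row by using $\varrho$ on that run and the identity on the others. The *entry* of a row is the product of $g_j\varrho g_j^{-1}$ over its run. The cell's factor in $C$ is the entry of the selected row.

The random walk on $G$ generated by 3-cycles is irreducible and aperiodic. So the entries are independent and $e^{-\Omega(\lambda)}$-close to uniform. The inputs of a run can be sampled from its entry by rejection. We therefore treat the input of a cell as a uniform table $\Omega\to G$.

A *program* of length $R$ is a list $P=(P_j^0,P_j^1)_{j\le R}$ of pairs from $G$. Its value at $\beta\in\{0,1\}^R$ is $P(\beta)=P_1^{\beta_1}\cdots P_R^{\beta_R}$. To compute a function of $s$, we take each $\beta_j=\beta_j(s)$ to be a specified bit of $s$.

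A *gauge* $(h_0,\dots,h_R)\in G^{R+1}$ acts on programs by $P_j^b\mapsto h_{j-1}P_j^bh_j^{-1}$. It changes the value to $h_0P(\beta)h_R^{-1}$.

### B.2 A Short One-Sided Decryption Program

Say that a Boolean function $f$ has an *order-$p$ program* if some program over $A_5$ has value $\tau^{f}$, with $\tau$ of order $p\in\{2,3\}$. Elements of each of these orders are conjugate in $A_5$, so any such $\tau$ can be obtained at the same length.

**Lemma 1.** *If $f_1,f_2,f_3$ have order-3 programs of length $L$, then $f_1f_2f_3$ has an order-2 program of length $8L$. The same holds with the orders exchanged.*

*Proof.* The group $A_5$ contains the affine groups of $\mathbb F_4$ and $\mathbb F_3$, which are $A_4$ and $S_3$. Use the first for order-3 inputs and the second for order-2 inputs. Let $\zeta$ generate the multiplicative group, and put $D(z)=\zeta z$ and $U(z)=z+1$.

Write $f_S=\sum_{i\in S}f_i$. List the subsets of $\{1,2,3\}$ in a cyclic Gray code starting at $\emptyset$. The product
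$$\prod_S D^{f_S}\,U^{(-1)^{|S|}}D^{-f_S}$$
is translation by $\prod_i(1-\zeta^{f_i})=(1-\zeta)^3f_1f_2f_3$. Adjacent powers of $D$ merge into eight factors $D^{\pm f_i}$. Constants can be absorbed into neighboring instructions. ∎

Take plain LWE with $n=\lceil\kappa^{1+3\delta}\rceil$ and a prime $q\in[B^2,2B^2]$, so that (1) holds. Split $[n]$ into $M=\lceil\kappa\rceil$ nearly equal sets $I_1,\dots,I_M$.

To form a *ticket*, start from an encryption $(a,b)$ of $0$ (*active*) or of $\lfloor q/2\rfloor$ (*idle*). Draw $v_1,\dots,v_M\in\mathbb Z_q$ uniformly subject to $\sum_p v_p=b$, and draw a uniform $\gamma\in G$. The ticket $(a,v,\gamma)$ *fires* if
$$v_p=\langle a_{I_p},s_{I_p}\rangle\quad\text{for all }p\in[M].$$
An idle ticket never fires. For every $s$, an active ticket fires with probability $\phi=\chi(0)q^{1-M}=k^{-o(1)}$.

**Lemma 2.** *For small enough $\delta$, each ticket can be efficiently turned into a program of length at most $\kappa^{1.9}$. Its value at $\beta(s)$ is $\gamma$ if the ticket fires and $1$ otherwise. The map $s\mapsto\beta(s)$ does not depend on the ticket.*

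*Proof.* Barrington's theorem [5] turns a depth-$t$ circuit of fan-in two into a program over $A_5$ of length at most $4^t$. Its value is a prescribed 5-cycle or the identity, according to the circuit's output. A 3-cycle is a product of two 5-cycles.

Each of the $M$ tests has $\kappa^{O(\delta)}$ input bits, counting those of the ticket, and is computable in logarithmic depth. It therefore has an order-3 program of length $\kappa^{O(\delta)}$. Fixing the ticket's bits leaves the order in which $s$ is read unchanged.

Apply Lemma 1 along a ternary tree of even depth. This gives an order-3 program for the conjunction, of length $O(M^{\log_38})\,\kappa^{O(\delta)}$. Write $\gamma$ as a product of at most $N$ 3-cycles and concatenate the corresponding conjugates of this program, padding with trivial instructions. Since $\log_38<1.893$, a small $\delta$ suffices. ∎

### B.3 Hiding a Program

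Since $q\equiv1\pmod{2\ell}$, there is an efficient ring isomorphism $\mathcal R\cong\mathbb Z_q^\ell$. Write $y^{(p)}$ for the $p$th coordinate of $y$. A uniform key in $\mathcal R^d$ becomes $\ell$ independent uniform vectors in $\mathbb Z_q^d$.

**Lemma 3.** *Assume (1), and draw a module-LWE key $\xi$ once. Consider the oracle that draws fresh noise $e$ and returns tables $w_1,\dots,w_\ell:\mathbb Z_q^d\to\mathbb Z_q$, with $w_p(\xi^{(p)})=e^{(p)}$ and all other entries uniform. If $q^d\le k$, this oracle is indistinguishable from one returning uniform tables.*

*Proof.* Draw uniform tables $J_p$. Ask the KDM oracle to encrypt the element with coordinates $-J_p(\xi^{(p)})$. On receiving $(a,b)$, output
$$w_p(z)=J_p(z)+b^{(p)}-\langle a^{(p)},z\rangle .$$
A real ciphertext gives $w_p(\xi^{(p)})=e^{(p)}$. It is independent of the entries $J_p(z)$ with $z\ne\xi^{(p)}$, so the other entries of $w$ are uniform and independent. A uniform pair is independent of all of $J$, so it gives uniform tables. ∎

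**Lemma 4.** *There are a length $R$ with $\kappa^{1.9}\le R\le\kappa^2$, an abelian group $\Sigma$ of size $k^{o(1)}$, an efficiently samplable offset $\Delta\in\Sigma^R$, and an efficient sampler with the following properties. The sampler takes only a program $P$ of length $R$. It outputs a program $Y$ and a binary flag.*

*(a) The flag is raised with a probability $\theta=k^{-o(1)}$ that does not depend on $P$. Given that it is raised, $Y$ is $P$ under a uniform gauge, which the sampler reports.*

*(b) Given either value of the flag, the law of $Y$ is gauge invariant.*

*(c) For every $\beta\in\{0,1\}^R$, the following oracle is indistinguishable from one returning uniform tables. It draws $\Delta$ once. On a query $(P,t)$ with $t\in G^R$, it samples $Y$ conditioned on $Y_j^{\beta_j}=t_j$ for all $j$. It returns tables $U_1,\dots,U_R:\Sigma\to G$ with $U_j(\Delta_j)=Y_j^{1-\beta_j}$ and all other entries uniform.*

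*Proof.* Gauges act transitively on the possible values of $Y^\beta=(Y_j^{\beta_j})_j$. So (b) implies that
$$Y^\beta\text{ is uniform and independent of the flag.}\tag{2}$$
To condition on $Y^\beta=t$, apply a gauge chosen uniformly among those taking $Y^\beta$ to $t$. Note also that (b) follows from (a) together with gauge invariance of the unconditional law.

We build samplers at levels $i=0,\dots,4$, where level $i$ has length $\ell_0\cdots\ell_i$. Let $\ell_i$ be the least power of two that is at least $\kappa^{a_i}$, with $a_i=0.49^{4-i}$. Since $1.905<\sum_ia_i<1.906$, level 4 has the required length.

For $i\ge1$, choose a prime $q_i\equiv1\pmod{2\ell_i}$ and a rank $d_i$ with
$$\log_2q_i=\ell_{i-1}\log^2\kappa+O(1),\qquad d_i=\lceil\kappa/\ell_{i-1}\rceil .$$
The prime exists by the Siegel–Walfisz theorem. Then $q_i^{d_i}=k^{o(1)}$. With $n_i=\ell_id_i$ we have $\log_2 q_i\le\sqrt{n_i}$ and
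$$n_i/\log q_i=\kappa^{1+a_i-2a_{i-1}-o(1)}\ge\kappa^{1.002}.$$
Hence Lemma 3 applies at every level.

*Level 0.* Draw a uniform gauge and uniform $E_j^b\in G$. Set $Y_j^b=h_{j-1}P_j^bE_j^bh_j^{-1}$, and raise the flag if every $E_j^b=1$. Then $\theta_0=|G|^{-2\ell_0}$ and $Y$ is uniform. All three properties hold with $\Sigma$ trivial.

*Level $i$.* Drop the subscript from $\ell_i,q_i,d_i$. By induction, $\theta_{i-1}=2^{-O(\ell_{i-1}\log\kappa)}\ge1/q$. Thin the flag of the previous sampler with an independent coin, so that it is raised with probability exactly $1/q$. The new sampler proceeds as follows.

1. Cut $P$ into $\ell$ consecutive pieces of equal length, and draw module-LWE noise $e$.
2. Run the previous sampler independently on each piece $p$. Condition its flag to be raised if $e^{(p)}=0$, and to be lowered otherwise. Concatenate the outputs.
3. Raise the new flag if $e=0$ and the reported gauges agree at all $\ell-1$ boundaries.

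Rejection sampling makes this efficient. The new flag has probability
$$\theta_i=\chi(0)^\ell|G|^{1-\ell}=2^{-O(\ell\log\kappa)}.$$
Given the flag, the gauges join to form a uniform gauge, which proves (a). Given $e$, the pieces are independent and gauge invariant, which proves (b).

For (c), let $\Sigma'$ be the previous group and put $\Sigma=\mathbb Z_q^d\times\Sigma'$. Draw a key $\xi$, and draw previous-level offsets $\Delta'$ independently for each piece. For $j$ in piece $p$, set $\Delta_j=(\xi^{(p)},\Delta'_j)$.

Call the tables $U_j(z,\cdot)$, for $j$ in piece $p$, the *slice* $(p,z)$. By (2), conditioning on $t$ does not change the law of $e$. So the oracle in (c) fills slice $(p,\xi^{(p)})$ as the previous oracle would, conditioned on its flag being $\mathbf 1[e^{(p)}=0]$. It fills the other slices uniformly. We change this oracle in three steps.

First, fill each of the other slices using its own independent instance of the previous oracle, queried on the relevant piece of $(P,t)$. There are $k^{o(1)}$ instances, so the change is undetectable by induction.

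By (2), an unconditioned slice can be generated by drawing a uniform $w_p(z)\in\mathbb Z_q$ and conditioning the flag to be $\mathbf 1[w_p(z)=0]$. All slices are therefore generated in the same way from the tables $w$ of Lemma 3, with no further use of $\xi$.

Second, replace $w$ by uniform tables, using Lemma 3. Every slice is now an unconditioned output of its own instance of the previous oracle.

Third, replace all slices by uniform tables, again by induction. ∎

### B.4 A Stopping Rule

Consider $m$ items carrying independent uniform elements $\gamma_1,\dots,\gamma_m\in G$, where $k^{\Omega(1)}\le m\le k$. Each activated item fires independently with probability $\phi=k^{-o(1)}$. For a set $S$ of activated items, let $W(S)$ be the product, in order of index, of the $\gamma_i$ whose items are in $S$ and fired.

- **Experiment A.** Activate each item with probability $1/2$. Set $\tau=W(S)$, where $S$ is the activated set.
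- **Experiment B.** Draw $\tau\in G$ uniformly. Activate items one at a time in uniformly random order, until a rule that sees $\tau$ and the activated items says to stop.

**Lemma 5.** *There is an efficient randomized rule for which the joint laws of $\tau$, the $\gamma_i$, the activated set and the fired set in A and B are at negligible total variation distance.*

*Proof.* Consider the process that never stops. Let $S_t$ be the set of its first $t$ items. Let $X_t$ record $\tau$, the set $S_t$, and the elements and outcomes of those items, but not the order of activation. Then $(X_t)$ is a Markov chain. Put $\nu(t)=\binom mt2^{-m}$ and
$$H_t=\nu(t)\,|G|\,\mathbf 1[W(S_t)=\tau],\qquad L_t=1-\sum_{u<t}\mathbb E[H_u\mid X_t].$$
Relative to the law of $X_t$, the part of A with exactly $t$ activations has density $H_t$.

At time $t$, stop with probability $p_t=H_t/L_t$ if $H_t<L_t$, and with probability $p_t=1$ otherwise. Given $X_t$, the set $S_u$ is a uniform $u$-subset of $S_t$. So $L_t$ can be computed by a dynamic program that counts subsets by size and product.

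*Error propagation.* Let $L'_t$ be the probability, given $X_t$, of not having stopped before time $t$. The Markov property gives
$$L'_{t+1}=\mathbb E[L'_t(1-p_t)\mid X_{t+1}],\qquad L_{t+1}=\mathbb E[L_t-H_t\mid X_{t+1}].$$
We have $H_t-L_tp_t=(H_t-L_t)_+$. Writing $\eta_t=\mathbb E(H_t-L_t)_+$, induction gives
$$\mathbb E|L'_t-L_t|\le\sum_{u<t}\eta_u,\qquad \mathbb E|L'_tp_t-H_t|\le\sum_{u\le t}\eta_u .$$
Now $L'_tp_t$ is the density of stopping at time $t$ in B. The elements of unactivated items are independent and uniform in both experiments. It therefore suffices to show that every $\eta_t$ is negligible.

*Bounding $\eta_t$.* Let $D=\lceil2\lambda/\phi\rceil=k^{o(1)}$, and put
$$Z_u=|G|\Pr[W(S_u)=\tau\mid X_t]\in[0,|G|].$$
Since $H_t-L_t=\sum_{u\le t}\nu(u)Z_u-1$,
$$H_t-L_t\le\sum_{u\le t-D}\nu(u)|Z_u-1|+\Big(|G|\sum_{t-D<u\le t}\nu(u)-\sum_{u>t}\nu(u)\Big).\tag{3}$$

In the first sum, the terms with $u<D$ have negligible weight. For $D\le u\le t-D$, let $T,T'$ be independent uniform $u$-subsets of $S_t$. Averaging over $\tau$ gives
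$$\mathbb E(Z_u-1)^2=|G|\Pr[W(T)=W(T')]-1.$$
If some item of $T\setminus T'$ fired, its uniform element makes the two products agree with probability exactly $1/|G|$.

The variable $|T\setminus T'|$ is hypergeometric with mean $u(t-u)/t\ge D/2$. The expectation of a convex function of it is at most that for the corresponding binomial [15]. Hence
$$\mathbb E(Z_u-1)^2\le|G|\,\mathbb E(1-\phi)^{|T\setminus T'|}\le|G|e^{-\phi D/2}\le|G|e^{-\lambda}.$$

It remains to bound the bracket in (3). If $t>m/2+\lambda\sqrt m$, its positive term is negligible by Hoeffding's inequality. Otherwise $\nu(u+1)/\nu(u)\ge1-O(\lambda/\sqrt m)$ for all $0\le u\le t+2|G|D$. Since $D\lambda=o(\sqrt m)$, each of the $2|G|D$ weights following $t$ is at least half of each weight in $(t-D,t]$. The bracket is then nonpositive. ∎

### B.5 Proof of the Main Theorem

*The key.* Draw the LWE key $s$ of Section B.2. Pad the programs of Lemma 2 to the length $R$ of Lemma 4, and let $\beta=\beta(s)$. Draw $\Delta$ as in Lemma 4, and draw uniform $z_1,\dots,z_R\in\Sigma$.

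A *block* consists of $R$ consecutive cells with row set $\{0,1\}\times\Sigma$, numbered as they appear in the product $C$. The *marked rows* of cell $j$ are $(b,\,z_j+b\Delta_j)$ for $b=0,1$. The key selects the marked row with $b=\beta_j$.

Repeat this block along $[k]$, and use the identity in leftover positions. A block has length $k^{o(1)}$, so every queried interval contains at least $k^{\varepsilon/2}$ complete blocks. Inputs outside the complete blocks remain uniform in every hybrid.

**Hybrid 0** is the real oracle for this key, with all of $C$ as the label.

**Hybrid 1.** For each complete block, draw a fresh ticket, active with probability $1/2$. Apply the sampler of Lemma 4 to its program. Write $Y_j^0,Y_j^1$ in the marked rows of cell $j$, and fill the other rows uniformly. Compute $C$ honestly.

Hybrids 0 and 1 are indistinguishable. The selected addresses $z'_j=z_j+\beta_j\Delta_j$ are uniform and independent of $(s,\Delta)$. A reduction can thus choose $s$ and $z'$ itself, which gives it $\pi$ and lets it compute labels.

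For each block, the reduction draws a ticket and uniform selected entries $t$, as (2) permits. It then queries the oracle of Lemma 4(c). It places $U_j(z)$ in row $(1-\beta_j,\ z'_j+(-1)^{\beta_j}z)$ and fills the remaining rows uniformly. The oracle of the lemma yields Hybrid 1, and uniform tables yield Hybrid 0.

**Hybrid 2.** By Lemma 4(a), the flags are independent of the tickets. We can therefore generate Hybrid 1 by first drawing the flags, all inputs outside flagged blocks, and the gauges of the flagged blocks. Except with negligible probability, there are $m\ge k^{\varepsilon/4}$ flagged blocks.

Let $\gamma_i$ be the element in the ticket of the $i$th flagged block, and let $F_i$ indicate whether that ticket fires. Then
$$C=u_0\gamma_1^{F_1}u_1\cdots\gamma_m^{F_m}u_m=\tilde\gamma_1^{F_1}\cdots\tilde\gamma_m^{F_m}\,u,$$
where
$$u=u_0\cdots u_m,\qquad\tilde\gamma_i=(u_0\cdots u_{i-1})\gamma_i(u_0\cdots u_{i-1})^{-1}.$$
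The elements $u_i\in G$ depend only on the key and the data already drawn. Given these, the $\tilde\gamma_i$ are independent and uniform. The rest of Hybrid 1 is thus Experiment A, with $\tau=Cu^{-1}$.

In Hybrid 2, draw a uniform $y\in G$ and run Experiment B with $\tau=yu^{-1}$. Give active tickets to the flagged blocks that it activates, and idle tickets to the other flagged blocks. Output $y$ as the label.

Given its activity, its outcome and its element $\gamma_i$, a ticket has the same law in both hybrids, independently of the other tickets. So Hybrids 1 and 2 are statistically close by Lemma 5.

**Hybrid 3.** Hybrid 2 can be generated from $z$, $\Delta$ and the KDM oracle, without knowing $s$. Unflagged blocks need only encryptions of known messages. Visit the flagged blocks in the random order. For each, submit the circuit that, on input $s$, does the following:

1. computes the $u_i$ and the outcomes of the earlier tickets;
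2. replays the stopping rule, with $y$ and fixed random coins built in;
3. outputs $0$ if the rule has not stopped, and $\lfloor q/2\rfloor$ otherwise.

These circuits have polynomial size. Each ticket and its tables are then built from the returned ciphertext, without $s$.

Hybrid 3 replaces the oracle's answers by uniform pairs. By (1), it is indistinguishable from Hybrid 2. The value $y$ influenced the inputs only through the submitted circuits, so it is now uniform in $G$ and independent of the inputs.

Since $G$ is transitive, $y(x')$ is an independent uniform label. Appendix A completes the proof. Taking the $\rho_j$ there in $A_N$ gives Remark 1. ∎

## Appendix C: Proof of Theorem 2

Identify $[4]$ with $\mathbb F_4$, and let $\omega$ generate $\mathbb F_4^*$. Put $n=\lfloor k^{\varepsilon\alpha/14}\rfloor$ and $n'=\lceil n^{4/\alpha}\rceil$. Let $s\in\mathbb F_3^n$ be uniform.

### C.1 Two Lemmas

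Let $D=\lfloor\frac\alpha2\log_2n\rfloor$ and $X=\mathbb F_2^D\setminus\{0\}$. Define $H\in\mathbb F_3^{X\times X}$ by letting $H_{pp'}\in\{0,1\}$ be the binary inner product of $p$ and $p'$.

An *encryption* of $\mu\in\mathbb F_3$ is a pair $(A,b)$, with $A\in\mathbb F_3^{X\times n}$ uniform and
$$b=-As+He+\mu\mathbf 1 .$$
Here $e$ is a vector of LPN noise of rate $n^{-\alpha}$.

**Lemma 6.** *Except with negligible probability, $\sum_{p\in X}\omega^{b_p}\omega^{\langle A_p,s\rangle}=\omega^\mu$. For any known $\nu\in\mathbb F_3$ and $\xi\in\mathbb F_3^n$, LPN samples can be turned into an encryption of $\nu+\langle\xi,s\rangle$. The same procedure turns uniform samples into a uniform pair.*

*Proof.* The noise has at least $D$ nonzero coordinates with probability at most $(2^Dn^{-\alpha})^D$, which is negligible. Otherwise some nonzero vector in $\mathbb F_2^D$ is orthogonal to its support. The function $p\mapsto(He)_p$, extended by $0$ at $p=0$, is invariant under translation by that vector. Its values pair up, so in characteristic two $1+\sum_{p\in X}\omega^{(He)_p}=0$. This proves the first claim.

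In $\mathbb F_3$ we have $H_{pp'}=(-1)^{\langle p,p'\rangle}-1$. Linear independence of characters shows that $H$ is invertible. From samples $(A',b')$ with $b'=A's+e$, output $A=-HA'+\mathbf 1\xi^\top$ and $b=Hb'+\nu\mathbf 1$. ∎

**Lemma 7.** *Let $c\in\mathbb F_4$. Draw $S\subseteq[n]$ and $\nu\in\mathbb F_3^n$ uniformly subject to $\sum_{i\in S}\omega^{\nu_i}=c$. For every $t\in\mathbb F_3$, the vector $\mu=\nu+t\mathbf 1_S$ is $O(3^{-n})$-close to uniform, and*
$$c\,\omega^t+\sum_i\omega^{\mu_i}=\sum_{i\notin S}\omega^{\nu_i}.$$

*Proof.* The pair $(S,\mu)$ is uniform subject to $\sum_{i\in S}\omega^{\mu_i}=c\omega^t$, which gives the identity. If $\mu$ is not constant, the $\omega^{\mu_i}$ span $\mathbb F_4$ over $\mathbb F_2$, so exactly $2^{n-2}$ sets $S$ qualify. Each of the three constant vectors has at most $2^n$. ∎

### C.2 The Reduction

*The key.* In this appendix a *cell* holds some $t\in\mathbb F_3$ and $\rho\in\mathbb F_2^{n'}$. Its first run has key $z\mapsto\omega^tz$. It has $n'+3$ further runs with keys $z\mapsto z+b$, where $b$ ranges over the bits of $\rho$ and of the indicator vector of $t$.

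A uniform conjugate of $z\mapsto\omega z$ is affine with multiplier $\omega^{\pm1}$, and the sign is uniform. A uniform conjugate of $z\mapsto z+1$ is a uniform nonzero translation. The cell therefore acts as
$$z\mapsto\omega^{ut}z+\langle a,\rho\rangle+v(t).$$
The data $u\in\mathbb F_3$, $a\in\mathbb F_4^{n'}$ and $v:\mathbb F_3\to\mathbb F_4$ depend only on the inputs and are negligibly close to uniform. The inputs can be sampled from $(u,a,v)$ by rejection, one run at a time.

A *segment* consists of $n$ cells holding $t=s_1,\dots,s_n$. A *bank* consists of $n|X|$ segments, and so has at most $n^3$ cells. Tile $[k]$ with banks, using the identity in leftover positions. For each cell, draw independent uniform $\rho^0,\rho^1,\rho^2$ and use $\rho=\rho^t$. Every queried interval contains $K\ge n^4$ complete banks.

**Hybrid 1.** Draw the inputs outside the complete banks uniformly. Number the cells of the complete banks $j=1,\dots,J$ in the order in which they act, and let $t_j$ be the value held by cell $j$.

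The map from the start of segment $p$ to the end of the interval has multiplier $\omega^{\langle A_p,s\rangle}$, where $A_p$ depends only on the inputs. The difference $A_p-A_{p+1}$ lists the values $u_j$ in segment $p$. So choosing the $u_j$ independently and uniformly is the same as choosing the $A_p$ that way.

Give each bank $n$ encryptions of uniform messages, with one row $(A_p,b_p)$ for each segment. Put $d_j=\omega^{b_p}$ if $j$ is the first cell of segment $p$, and $d_j=0$ otherwise. Draw uniform $a_j$ and uniform $o_1,\dots,o_J\in\mathbb F_4$, and put $o_0=0$. For each $t\in\mathbb F_3$, set
$$v_j(t)=\langle a_j,\rho_j^t\rangle+e_j(t)+\omega^{u_jt}(o_{j-1}+d_j)+o_j .$$
Each of the two binary coordinates of $e_j(t)$ is independent noise of rate $(n')^{-\alpha}\le n^{-4}$. Compute the label honestly.

This is indistinguishable from the real oracle, even given $\pi$. For $t\ne t_j$, the vector $\rho_j^t$ is independent of $\pi$, and $\langle a_j,\rho_j^t\rangle+e_j(t)$ is a pair of binary LPN labels. Replace these by uniform elements, one secret at a time. The values $v_j(t_j)$ are then also independent and uniform, because each contains a new $o_j$.

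*The label in Hybrid 1.* The state $z_j$ after cell $j$ satisfies
$$z_j+o_j=\omega^{u_jt_j}(z_{j-1}+o_{j-1}+d_j)+e_j(t_j).$$
By Lemma 6, the terms $d_j$ contribute the sum of $\omega^\mu$ over all encrypted messages $\mu$, except with negligible probability. The other contributions come from these sources:

- the starting point $x'$ and the final offset $o_J$;
- the at most $2n^3+2$ full or partial cells outside the complete banks;
- the cells with $e_j\ne0$.

The expected number of cells of the last kind is at most $6K/n$. By a Chernoff bound, there are at most $K/10$ sources in all, except with negligible probability.

Each source contributes a function of one coordinate of $s$, multiplied by some $\omega^{\langle\xi,s\rangle}$. The functions $1,\omega^t,\omega^{2t}$ span all maps $\mathbb F_3\to\mathbb F_4$. So each source contributes three *stray terms* of the form $c\,\omega^{\langle\xi,s\rangle}$. Someone who knows all the $\rho^t$, the $o_j$ and the $e_j$ can compute their coefficients $(c,\xi)$ without $s$. For each source, these coefficients involve the encryptions of at most two banks.

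**Hybrid 2.** Draw the outside inputs, the $o_j$ and the $e_j$ first. At least $8K/10$ banks are involved in no stray term. Reserve one of them for each of the at most $3K/10$ stray terms. Fill the unreserved banks with encryptions of known uniform messages. This determines every pair $(c,\xi)$.

In the bank reserved for $c\,\omega^{\langle\xi,s\rangle}$, draw $(S,\nu)$ as in Lemma 7, and encrypt the coordinates of $\nu+\langle\xi,s\rangle\mathbf 1_S$. By that lemma, this changes the distribution negligibly. Moreover, the bank and its stray term together contribute the known value $\sum_{i\notin S}\omega^{\nu_i}$. Output the sum of all the known contributions as the label.

Hybrid 2 is statistically close to Hybrid 1. By Lemma 6, it can be generated from ternary LPN samples without knowing $s$.

**Hybrid 3.** Replace the ternary samples by uniform ones. The messages no longer influence the inputs. Any unreserved bank adds $n$ independent uniform nonzero elements of $\mathbb F_4$ to the label. The label is therefore $3^{-n}$-close to uniform and independent of the inputs. Appendix A completes the proof. ∎
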